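\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\newcommand{\ls}{\leqslant}
\newcommand{\gr}{\geqslant}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\K}{\mathcal K}
\newcommand{\F}{\mathcal F}
\newcommand{\M}{\mathcal M}
\newcommand{\eps}{\varepsilon}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\vrad}{vrad}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Ent}{Ent}

\begin{document}
\title{\bf Shadows of the cross-polytope:\\ a phase transition at Lutwak's exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fix $k\gr2$ and let $n\to\infty$. We ask which $k$-dimensional projections of the cross-polytope $B_1^n$ are responsible for the negative moment
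$$\int_{G_{n,k}}\vol_k(P_F(B_1^n))^{-p}\,d\nu_{n,k}(F),$$
which for $p=n$ defines the affine quermassintegral. If $p/n\to s\in(0,1)$, they are asymptotically balls. As $p$ crosses $n$, within a window of width $O(n^{\frac{k-1}{k+1}})$, they jump to the symmetric convex bodies in $\R^k$ with the largest isotropic constant. If $p/n$ tends to a finite limit above a threshold depending on $k$, their limit shape is exactly a regular cross-polytope. For $k=2$ this threshold is $1$, and we also evaluate the affine quermassintegral of $B_1^n$ exactly.
\end{abstract}

\section{Introduction}

For a convex body $K$ in $\R^n$, $1\ls k\ls n-1$ and $p>0$, let
$$W_{[k,-p]}(K)=\vol_n(K)^{-\frac1n}\Big(\int_{G_{n,k}}\vol_k(P_F(K))^{-p}\,d\nu_{n,k}(F)\Big)^{-\frac1{kp}},$$
where $\nu_{n,k}$ is the invariant probability measure on the Grassmannian and $P_F$ is the orthogonal projection onto $F$. The exponent $p=n$ gives $\Phi_{[k]}(K)$, the normalized form \cite{DP} of Lutwak's affine quermassintegral \cite{Lu}. This quantity is affinely invariant \cite{Gr}, and E.~Milman and Yehudayoff \cite{MY} proved that ellipsoids minimize it. In the other direction, the work of Paouris and Pathak \cite{PP} implies that $\Phi_{[k]}(K)\lesssim\sqrt{n/k}\sqrt{\log(en/k)}$.

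The moments $W_{[k,-p]}(B_1^n)$ were studied by Chasapis and Skarmogiannis \cite[Section 6]{CS}, because they control those of all unconditional bodies. Two different families of projections appear there. For $p=n$ the authors use typical subspaces. For $p\gtrsim(n-k)\log n$ they use a tiny neighborhood of a special subspace, on which the projection is again a cross-polytope. This suggests the question of the present paper: \emph{which projections actually carry the integral, and how does their shape change with $p$?}

Throughout, $k\gr2$ is fixed and $n\to\infty$. We regard the \emph{shadow} $S_F=\sqrt n\,P_F(B_1^n)$ as a body in $\R^k$, defined up to an orthogonal map, and we choose $F$ according to
$$d\mathbb P_{n,p}(F)=\frac{\vol_k(S_F)^{-p}}{Z_n(p)}\,d\nu_{n,k}(F),\qquad Z_n(p)=\int_{G_{n,k}}\vol_k(S_F)^{-p}\,d\nu_{n,k}(F).$$
Given $p=p(n)$, we say that $S_F$ \emph{approaches} a family of bodies if its Hausdorff distance from this family tends to $0$ in $\mathbb P_{n,p}$-probability.

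The answer involves the extremal bodies of the slicing problem. Let $\overline L_k$ be the largest isotropic constant of a symmetric convex body in $\R^k$. Let $\mathcal L_k$ be the family of symmetric bodies that attain it, normalized so that their uniform measure has identity covariance matrix. In the plane these are squares \cite{Sa}; in general the cube is the conjectured maximizer.

\begin{theorem}\label{th:jump}
Let $k\gr2$ and $\alpha=\frac{k-1}{k+1}$. Assume that $p/n\to1$.
\begin{itemize}
\item[\rm(a)] If $(p-n)/n^\alpha\to-\infty$, then $S_F$ approaches the ball $\sqrt{k+2}\,B_2^k$.
\item[\rm(b)] If $(p-n)/n^\alpha\to+\infty$, then $S_F$ approaches $\mathcal L_k$.
\end{itemize}
Moreover, $w_k(s)=\lim_{n\to\infty}n^{-1/2}W_{[k,-sn]}(B_1^n)$ exists for every $s>0$. We have $w_k(1)=\sqrt{\pi/(2e)}$, and $w_k$ has a corner at $s=1$:
$$(\log w_k)'(1-)=-\log\big(\sqrt{2\pi e}\,L_{B_2^k}\big),\qquad(\log w_k)'(1+)=-\log\big(\sqrt{2\pi e}\,\overline L_k\big).$$
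\end{theorem}

Thus Lutwak's exponent is the point of a first order phase transition, and $\overline L_k$ can be read off from the projection volumes of high-dimensional cross-polytopes. (Incidentally, since $w_k(1)$ does not depend on $k$, the bound $\Phi_{[k]}\lesssim\sqrt{n/k}$ discussed in \cite{DP,CS} cannot hold for $B_1^n$.)

Next, we describe the two sides of the transition. For a symmetric convex body $S$ in $\R^k$, let $H(S)$ be the supremum of the entropy $-\int f\log f$ over the probability densities $f$ on $S$ with $\int xx^*f(x)\,dx=\Id$. We set $H(S)=-\infty$ if there is no such density. Let $\M_k(s)$ be the set of maximizers of
$$\F_s(S)=H(S)-s\log\vol_k(S).$$

\begin{theorem}\label{th:phases}
Let $k\gr2$ and $p/n\to s\in(0,\infty)$. Then $\M_k(s)$ is non-empty and compact, and $S_F$ approaches $\M_k(s)$. Furthermore:
\begin{itemize}
\item[\rm(a)] If $s<1$, then $\M_k(s)$ consists of one Euclidean ball.
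\item[\rm(b)] If $s>1$, then the Gauss curvature of every body in $\M_k(s)$ vanishes almost everywhere on its boundary. As $s\downarrow1$, all limit points of these bodies belong to $\mathcal L_k$.
\item[\rm(c)] There exists $s_k\in[1,\infty)$ such that, for every $s>s_k$, the set $\M_k(s)$ consists of the orthogonal images of one multiple of $B_1^k$. One can take $s_k=1$ if and only if $k=2$.
\end{itemize}
In {\rm(a)} and {\rm(c)} the body is scaled so that the probability density on it proportional to $e^{(s-1)|x|^2/2}$ has identity covariance matrix.
\end{theorem}

In the plane, then, the shadow is a disc for all $s<1$ and a square for all $s>1$. In higher dimensions it passes from a ball to a maximizer of the isotropic constant, and it freezes into a cross-polytope at a finite value of $p/n$. We can follow the size of the limit shapes throughout this evolution, uniformly in $k$.

\begin{theorem}\label{th:size}
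For all $k\gr2$, $s>1$ and $S\in\M_k(s)$, the volume radius of $S$ satisfies
$$\vrad(S)\asymp\min\Big\{\sqrt k,\ \sqrt{\frac s{s-1}}\Big\},$$
with absolute implied constants.
\end{theorem}

Every shadow contains $B_2^k$. So already for $p=2n$ the limit shapes have the smallest possible order of volume radius, whereas for $s<1$ their radius exceeds $\sqrt k$.

Finally, for $k=2$ the critical case $p=n$ can be solved exactly. Define $\gamma_0=\gamma_1=1$, $\gamma_2=2-\pi^2/6,\ldots$ by
\begin{equation}\label{eq:gamma}
\sum_{j\gr0}\gamma_jz^j=\prod_{i\gr1}\Big(1+\frac z{i(i+1)}\Big)=\frac{\cos\big(\pi\sqrt{1/4-z}\big)}{\pi z}.
\end{equation}

\begin{theorem}\label{th:exact}
For every $n\gr3$,
$$\int_{G_{n,2}}\vol_2(P_F(B_1^n))^{-n}\,d\nu_{n,2}(F)=\frac{(n-2)!}{4(2\pi)^{n-2}}\sum_{j=0}^{n-2}\binom n{j+2}2^j\gamma_j.$$
Consequently,
$$\Phi_{[2]}(B_1^n)=\sqrt{\frac{\pi n}{2e}}\,\Big(1-\frac32\Big(\frac{\pi^2}{2n^2}\Big)^{1/3}+O\Big(\frac{\log n}n\Big)\Big).$$
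For $k=2$ and $p=n$, the shadow $S_F$ approaches the disc $2B_2^2$.
\end{theorem}

The closest earlier results on atypical shadows that we know of are the large deviation principles of Kabluchko and Sonnleitner \cite{KS} and of Prochno, Th\"ale and Tuchel \cite{PTT}, whose rate functions are also entropic. They concern projections of the unit ball of $\ell_q^n$ for $q>2$, and do not cover $B_1^n$. Sources of individual arguments are indicated where these are used.

Three points are not settled here. For $k\gr3$ our proof gives no numerical bound for $s_k$. It does not identify the bodies in $\M_k(s)$ for $1<s\ls s_k$. We also do not determine the shape inside the window $|p-n|=O(n^\alpha)$, apart from the case in Theorem~\ref{th:exact}.

\section{Notation and background on entropy and isotropic constants}

We write $|\cdot|$ for both volume and the Euclidean norm, and we set $\omega_k=|B_2^k|$ and $\vrad(Q)=(|Q|/\omega_k)^{1/k}$. The symbols $\lesssim$, $\gtrsim$, $\asymp$ and $c_1,c_2,\ldots$ refer to absolute constants. The positive constants $c,C$, and those in $O(\cdot)$, may depend on $k$ and may vary between occurrences.

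Let $\K$ be the space of origin-symmetric convex bodies in $\R^k$, with the Hausdorff metric. For $Q\in\K$ we denote by $\|\cdot\|_Q$ its norm, by $h_Q$ its support function, by $\lambda_Q$ the uniform probability measure on $Q$, and by $\Sigma(Q)$ the covariance matrix of $\lambda_Q$. The family $\K_0=\{Q:\Sigma(Q)=\Id\}$ is compact. It contains $\widetilde Q=\Sigma(Q)^{-1/2}Q$, and the isotropic constant is given by
$$L_Q^{-k}=|\widetilde Q|.$$
On $\K_0$ the volume is smallest exactly on $\mathcal L_k$, and largest exactly at $\sqrt{k+2}\,B_2^k$. For these facts see \cite{BGVV}. We shall also use the following results.

\begin{theorem}\label{th:known}
Let $k\gr2$ and $Q\in\K$.
\begin{itemize}
\item[\rm(a)] {\rm(B\'ar\'any \cite{Ba})} The probability that $m$ independent uniform points of $B_2^k$ are in convex position is at most $(Cm^{-2/(k-1)})^m$.
\item[\rm(b)] {\rm(Ball, Barthe; see \cite{Bar})} If $\mathcal E$ is the ellipsoid of minimal volume containing $Q$, then $|Q|/|\mathcal E|\gr|B_1^k|/\omega_k$, with equality only for linear images of $B_1^k$.
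\item[\rm(c)] {\rm(Alesker \cite{Al})} If $Q\in\K_0$, then $\int e^{c_1|x|^2/k}\,d\lambda_Q(x)\ls2$.
\item[\rm(d)] {\rm(Klartag--Lehec \cite{KL})} $L_Q\ls c_2$.
\end{itemize}
\end{theorem}

Parts (c) and (d) are needed only for Theorem~\ref{th:size}. For a probability density $f$, let $\Ent(f)=-\int f\log f$ and $M(f)=\int xx^*f(x)\,dx$. If $f$ is supported in $Q$ and $V$ is bounded, Gibbs' inequality states that $\Ent(f)+\int Vf\ls\log\int_Qe^V$, with equality when $f$ is proportional to $e^V$. For $S\in\K$ put
$$I(S)=\sup_A\Big\{\tr A-\log\int e^{\langle Ax,x\rangle}\,d\lambda_S(x)\Big\},$$
where $A$ runs over the symmetric matrices. The function $I$ is non-negative and lower semicontinuous, and it vanishes exactly on $\K_0$.

\begin{lemma}\label{lem:entropy}
We have $H(S)=\log|S|-I(S)\ls\frac k2\log(2\pi e)$. If $H(S)$ is finite, then $S\supseteq B_2^k$, and $H(S)$ is attained by a density proportional to $e^{\langle Ax,x\rangle}$ on $S$, for some $A$.
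\end{lemma}

\begin{proof}
Let $\Lambda(A)=\log\int_Se^{\langle Ax,x\rangle}dx-\tr A$. Gibbs' inequality gives
$$H(S)\ls\inf\Lambda=\log|S|-I(S),$$
and $\Lambda(-\Id/2)\ls\frac k2\log(2\pi e)$. Suppose that $\inf\Lambda$ is finite. Then $\max_S\langle Ax,x\rangle>\tr A$ for all $A\neq0$, since otherwise $\Lambda(tA)\to-\infty$ as $t\to\infty$. Hence the convex function $\Lambda$ tends to $+\infty$ along every ray, and it has a minimum point $A$. The equation $\nabla\Lambda(A)=0$ says that the corresponding density $f$ has $M(f)=\Id$, and then $\Ent(f)=\Lambda(A)$. Finally, $h_S(u)^2\gr\int\langle x,u\rangle^2f=|u|^2$.
\end{proof}

From now on $r=s-1$. By the lemma,
\begin{equation}\label{eq:F}
\F_s(S)=-I(S)-r\log|S|\ls\tfrac k2\log(2\pi e)-s\log|S|,
\end{equation}
and for $s>0$ the sets $\{\F_s\gr t\}$ are compact. Thus $\psi(s)=\max\F_s$ is attained and $\M_k(s)$ is compact. Observe that $\psi(1)=0$ and $\M_k(1)=\K_0$: at Lutwak's exponent all shapes tie.

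\section{A random polytope model for the shadows}

For a $k\times n$ matrix $X$ of rank $k$ with columns $x_1,\ldots,x_n$, let
$$P_X=\conv\{\pm x_1,\ldots,\pm x_n\},\qquad M_X=\frac1n\sum_{i=1}^nx_ix_i^*,\qquad S_X=M_X^{-1/2}P_X.$$
The rows of $(XX^*)^{-1/2}X$ are orthonormal, so $S_X$ is the shadow on the row space of $X$. Fix a continuous, compactly supported function $\chi\gr0$ on the positive definite matrices, with $\chi(\Id)>0$ and $\int_{GL_k}\chi(TT^*)|\det T|^{-k}dT=1$. Since $|\det T|^{-k}dT$ is right invariant,
\begin{equation}\label{eq:gauge}
\int_{GL_k}\chi(\Sigma(TQ))\,|\det T|^{-k}dT=1\qquad\text{for every }Q\in\K.
\end{equation}
We consider the measure $d\mu_n(X)=\chi(\Sigma(P_X))\,|P_X|^{-n}dX$. On its support, $cB_2^k\subseteq P_X\subseteq CB_2^k$.

\begin{lemma}\label{lem:BP}
Let $b_{n,k}=\prod_{j=1}^k\frac{(n-k+j)\,\omega_{n-k+j}}{j\,\omega_j}$ and $\beta_n=n^{kn/2}b_{n,k}$. For every orthogonally invariant Borel set $\mathcal A\subseteq\K$,
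\begin{equation}\label{eq:BP}
\beta_n\int_{\{S_F\in\mathcal A\}}|S_F|^{-p}\,d\nu_{n,k}(F)=\int_{\{S_X\in\mathcal A\}}|S_X|^{n-p}\,d\mu_n(X).
\end{equation}
Moreover, $\log\beta_n=\frac{kn}2\log(2\pi e)+O(\log n)$.
\end{lemma}

\begin{proof}
Write $X=TU_F$, where the rows of $U_F$ form an orthonormal basis of $F$. The linear Blaschke--Petkantschin formula \cite[Theorem 7.2.1]{SW} reads $dX=b_{n,k}|\det T|^{n-k}\,dT\,d\nu_{n,k}(F)$. Now use $|P_X|=|\det T|\,n^{-k/2}|S_F|$ and \eqref{eq:gauge}. The last assertion follows from Stirling's formula.
\end{proof}

The measure $\mu_n$ has a simple structure. Let $\mathcal C_m$ be the set of tuples $(x_1,\ldots,x_m)$ for which the points $\pm x_i$ are the $2m$ distinct vertices of a polytope $P\in\K$. Let $\pi_m$ be the measure $\chi(\Sigma(P))|P|^{-m}dx_1\cdots dx_m$ on $\mathcal C_m$, and let $J_m$ be its total mass. Sorting $X$ according to which columns are vertices of $P_X$, we see that, up to the order of the columns,
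\begin{equation}\label{eq:model}
d\mu_n=\sum_{m=k}^n\binom nm\,d\pi_m(x_1,\ldots,x_m)\,d\lambda_P(x_{m+1})\cdots d\lambda_P(x_n).
\end{equation}
In words, one first chooses a polytope, and then fills it with independent uniform points.

\begin{lemma}\label{lem:mass}
Let $m_n=n/\sqrt{\log n}$ and let $\eps>0$ be small. For large $n$ the following hold.
\begin{itemize}
\item[\rm(a)] The mass of $\mu_n$ is at most $e^{Cn^\alpha}$. The terms of \eqref{eq:model} with $m>m_n$ have mass at most $e^{-cn\sqrt{\log n}}$.
\item[\rm(b)] $\mu_n\big(\|M_X-\Sigma(P_X)\|>\eps\big)\ls e^{-c\eps^2n}$.
\item[\rm(c)] For every $Q\in\K_0$ there is $m$, independent of $n$, with $\pi_m\big(Q\subseteq P\subseteq(1+\eps)Q\big)>0$.
\end{itemize}
\end{lemma}

\begin{proof}
Theorem~\ref{th:known}(a) gives $J_m\ls(Cm^{-2/(k-1)})^m$. Hence $\binom nmJ_m\ls(Cnm^{-1/\alpha})^m$. This is always at most $e^{Cn^\alpha}$, and it is at most $n^{-cm}$ when $m>m_n$. This proves (a). If $m\ls m_n$, the vertices contribute $o(1)$ to $M_X$, so (b) follows from (a) and Hoeffding's inequality for the remaining columns. For (c), take a symmetric polytope between $(1+\eps/3)Q$ and $(1+2\eps/3)Q$ and perturb its vertices.
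\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:jump}{\rm(a)} and {\rm(b)}]
Let $q=p-n=o(n)$. By \eqref{eq:BP} we have to study $S_X$ under the measure $|S_X|^{-q}d\mu_n$. For a large constant $R$, the set $\{|S_X|>R\}$ has mass at most $\beta_nR^{-p}\ls e^{-n}$. Off this set we have $\omega_k\ls|S_X|\ls R$, and the weight $|S_X|^{-q}$ is $e^{o(n)}$. By Lemma~\ref{lem:mass}(b), after discarding an exponentially small mass we may assume that $\|M_X-\Sigma(P_X)\|\ls\eps$. Then $S_X$ is within distance $C\eps$ of $\widetilde{P_X}$, and
$$|S_X|^{-q}=L_{P_X}^{kq}\,e^{O(\eps|q|)}.$$
Let $L=L_{B_2^k}$ in case (a) and $L=\overline L_k$ in case (b). By Lemma~\ref{lem:mass}(c), for large $n$ the total mass is at least $L^{kq}e^{-C\eps|q|}=e^{o(n)}$.

Fix $\delta>0$. If $\widetilde{P_X}$ is at distance at least $\delta$ from the asserted limit family, then $L_{P_X}^{kq}\ls L^{kq}e^{-c_\delta|q|}$ for some $c_\delta>0$, by the compactness of $\K_0$. These $X$ have mass at most
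$$L^{kq}\exp\big(Cn^\alpha-(c_\delta-C\eps)|q|\big).$$
Since $|q|/n^\alpha\to\infty$, this is a vanishing fraction of the total when $\eps$ is small enough.
\end{proof}

\begin{lemma}\label{lem:LDP}
If $p/n\to s\in(0,\infty)$, then $\frac1n\log(\beta_nZ_n(p))\to\psi(s)$, and $S_F$ approaches $\M_k(s)$.
\end{lemma}

\begin{proof}
If $Q\in\K$, $M$ is positive definite and $S=M^{-1/2}Q$, a change of variables gives
\begin{equation}\label{eq:cramer}
\sup_A\Big\{\tr(AM)-\log\int e^{\langle Ax,x\rangle}d\lambda_Q(x)\Big\}=I(S).
\end{equation}
The left-hand side is the Cram\'er transform, at $M$, of the matrix $xx^*$ with $x$ distributed as $\lambda_Q$.

For the lower bound take $S\in\M_k(s)$, $Q=\widetilde S$ and $M=\Sigma(S)^{-1}$. Keep in \eqref{eq:model} only the polytopes of Lemma~\ref{lem:mass}(c). With probability at least $(1+\eps)^{-kn}$ the other $n-m$ points fall in $Q$, and given this event they are uniform in $Q$. By Cram\'er's theorem \cite[Theorem 2.2.30]{DZ}, $M_X$ then lies in a prescribed neighborhood of $M$ with probability at least $e^{-nI(S)-o(n)}$. Letting $\eps$ and the neighborhood shrink, we get from \eqref{eq:BP} that
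$$\liminf\tfrac1n\log(\beta_nZ_n(p))\gr-I(S)-r\log|S|=\psi(s).$$

For the upper bound, let $\mathcal A\subseteq\K$ be closed and orthogonally invariant. The set $\{|S_X|>R\}$ contributes at most $\beta_nR^{-p}$ to \eqref{eq:BP}, and $R$ may be taken arbitrarily large. Off this set we have $\|M_X\|\ls C$ and $\det M_X\gr c/R^2$. So the pairs $(P_X,M_X)$ with $S_X\in\mathcal A$ lie in a compact set of pairs $(Q,M)$, with $M$ positive definite and $S=M^{-1/2}Q\in\mathcal A$.

Fix such a pair and a number $t<I(S)$, and choose $A$ for which the expression in \eqref{eq:cramer} exceeds $t$. Given the vertices, with $m\ls m_n$, apply Markov's inequality to $\exp\sum_{i>m}\langle Ax_i,x_i\rangle$. Together with Lemma~\ref{lem:mass}(a), this shows that a sufficiently small neighborhood of $(Q,M)$ has $\mu_n$-measure at most $e^{-tn}$ for large $n$. A finite covering now bounds \eqref{eq:BP} by $\exp\big(n\sup_{\mathcal A}\F_s+o(n)\big)$.

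Apply this first with $\mathcal A=\K$. Then apply it to the set of bodies at distance at least $\delta$ from $\M_k(s)$, on which $\sup\F_s<\psi(s)$.
\end{proof}

\section{The limit shapes}

It is convenient to remove the constraint $M(f)=\Id$. For $Q\in\K$ and a probability density $f$ on $Q$, set
$$\mathcal G(Q,f)=\Ent(f)+\frac r2\log\det M(f)-s\log|Q|,\qquad\Psi(Q)=\log\int_Qe^{r|x|^2/2}dx-s\log|Q|-\frac{rk}2.$$
The functional $\mathcal G$ is unchanged when an invertible linear map is applied to both $Q$ and $f$. Hence $\max\mathcal G=\psi(s)$. Let $f_Q$ be the probability density on $Q$ proportional to $e^{r|x|^2/2}$. Then
\begin{equation}\label{eq:GPsi}
\mathcal G(Q,f_Q)=\Psi(Q)-\frac r2\big(\tr M(f_Q)-k-\log\det M(f_Q)\big).
\end{equation}
Recall that $\log\det M\ls\tr M-k$. If $r>0$, this and Gibbs' inequality give $\mathcal G(Q,f)\ls\Psi(Q)$ for every $f$. Therefore
\begin{equation}\label{eq:anyT}
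\F_s(S)\ls\Psi(TS)\qquad(s>1,\ S\in\K,\ T\in GL_k).
\end{equation}

\begin{lemma}\label{lem:EL}
Let $S\in\M_k(s)$. Then $M(f_S)=\Id$ and $\mathcal G(S,f_S)=\Psi(S)=\psi(s)$. Moreover, let
$$g(x)=\frac{e^{r|x|^2/2}}{\int_Se^{r|y|^2/2}dy}-\frac s{|S|}.$$
If $S'\in\K$, $S'\subseteq2S$ and $\eta=|S\triangle S'|$ is small enough, then
\begin{equation}\label{eq:EL}
\int(\mathbf 1_{S'}-\mathbf 1_S)\,g\ls C_{S,s}\,\eta^2.
\end{equation}
In particular, $g\gr0$ at every extreme point of $S$.
\end{lemma}

\begin{proof}
The density $f$ of Lemma~\ref{lem:entropy} maximizes $\mathcal G(S,\cdot)$. Differentiate along $(1+t\zeta)f$, where $\zeta$ is bounded and $\int\zeta f=0$. We get $\int(\frac r2|x|^2-\log f)\,\zeta f=0$. Thus $f=f_S$, and the first claims follow from \eqref{eq:GPsi}.

Next, $M(f_{S'})=\Id+O(\eta)$, so \eqref{eq:GPsi} gives $\Psi(S')\ls\Psi(S)+O(\eta^2)$, with constants depending on $S$ and $s$. Expanding the two logarithms in $\Psi(S')$ yields \eqref{eq:EL}. Finally, an extreme point $x$ lies in caps of $S$ of positive volume and arbitrarily small diameter. If $g(x)<0$, removing such a cap and its reflection contradicts \eqref{eq:EL}.
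\end{proof}

Below, every local modification of $S$ is performed simultaneously at the antipodal point.

\begin{proof}[Proof of Theorem~\ref{th:phases}{\rm(a)}]
For $r<0$, \eqref{eq:GPsi} gives $\Psi(Q)\ls\psi(s)$ for every $Q$. By Lemma~\ref{lem:EL}, every $S\in\M_k(s)$ therefore maximizes $\Psi$. Since $e^{r|x|^2/2}$ is strictly decreasing in $|x|$, the body $S$ is a ball. The equation $M(f_S)=\Id$ determines its radius, because $\tr M(f_{tB_2^k})$ increases strictly with $t$.
\end{proof}

\begin{lemma}\label{lem:near1}
The bodies in $\M_k(s)$ converge to $\sqrt{k+2}\,B_2^k$ as $s\uparrow1$, and their distance from $\mathcal L_k$ tends to $0$ as $s\downarrow1$. Moreover, $\psi'(1-)=k\log L_{B_2^k}$ and $\psi'(1+)=k\log\overline L_k$.
\end{lemma}

\begin{proof}
For $S\in\M_k(s)$ and every $Q\in\K_0$ we have
\begin{equation}\label{eq:sandwich}
-r\log|Q|\ls\psi(s)=-I(S)-r\log|S|\ls-r\log|S|.
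\end{equation}
By \eqref{eq:F}, $S$ stays in a compact subset of $\K$ as $s\to1$. Hence $I(S)\to0$, and every limit point lies in $\K_0$. By \eqref{eq:sandwich}, a limit point has the least volume in $\K_0$ if $s\downarrow1$, and the greatest if $s\uparrow1$. Dividing \eqref{eq:sandwich} by $r$ gives the derivatives.
\end{proof}

\begin{proof}[End of the proof of Theorem~\ref{th:jump}]
We have $W_{[k,-p]}(B_1^n)=\frac{(n!)^{1/n}}{2\sqrt n}Z_n(p)^{-1/(kp)}$. By Lemmas~\ref{lem:BP} and~\ref{lem:LDP}, the limit $w_k(s)$ exists and
$$\log w_k(s)=-\log(2e)+\frac1s\Big(\frac12\log(2\pi e)-\frac{\psi(s)}k\Big).$$
It remains to use $\psi(1)=0$ and Lemma~\ref{lem:near1}.
\end{proof}

The next argument, which adds cones and removes caps, follows the approach of Meyer and Reisner \cite{MR} to the maximizers of the isotropic constant.

\begin{proof}[Proof of Theorem~\ref{th:phases}{\rm(b)}]
In view of Lemma~\ref{lem:near1}, only the curvature remains. Let $S\in\M_k(s)$, $s>1$. Let $E$ be the set of points at which $\partial S$ has a second order Taylor expansion with non-degenerate quadratic part. Each $x\in E$ is an extreme point, so $g(x)\gr0$. If $u$ is the outer normal at $x$, the sets $\conv(S\cup\{x+hu\})\setminus S$ shrink to $x$ as $h\downarrow0$, and \eqref{eq:EL} gives $g(x)\ls0$. Thus $E$ is contained in the sphere $\{g=0\}$, of radius $\rho$ say.

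Suppose that $E$ has positive surface measure, and let $x_0\in E$ be a density point. Write $\partial S$ as a graph over its tangent hyperplane at $x_0$. Along this graph, $\rho^2-|x|^2$ has a second order expansion at $x_0$ and vanishes on a set of density one. Hence it is $o(|x-x_0|^2)$; in particular, the normal at $x_0$ is radial.

Let $U_h$ be the cap of height $h$ at $x_0$. Its diameter is $O(\sqrt h)$. For $x\in U_h$ we therefore have $\rho^2-|x|^2=2\rho\,d(x)+o(h)$, where $d(x)$ is the distance from $x$ to $\partial S$ in the direction of the normal at $x_0$. Since $d\gr h/4$ on a fixed proportion of $U_h$, the mean of $-g$ over $U_h$ is at least a constant multiple of $h$. On the other hand, $|U_h|=O(h^{(k+1)/2})=o(h)$. Removing $U_h$ contradicts \eqref{eq:EL}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:size}]
Let $v=\vrad(S)$, $\eps=r/s$ and $v_0=\min\{\sqrt k,\eps^{-1/2}\}$. Let $f$ be the density of the following mixture: $\lambda_{B_1^k}$ with weight $1-\eps$, and the uniform measures on the sets $\frac12(B_1^k\pm e_i)$ with weight $\eps/(2k)$ each. By the concavity of entropy, $\Ent(f)\gr\log|B_1^k|-\eps k\log2$. Also $M(f)\gr\frac\eps{4k}\Id$, $\vrad(B_1^k)\lesssim k^{-1/2}$ and $\eps\ls r$. Comparing $\F_s(S)$ with $\mathcal G(B_1^k,f)$ and with $\F_s(\sqrt{k+2}\,B_2^k)$, we obtain
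\begin{equation}\label{eq:size}
0\ls I(S)/k\ls r\log(c_3v_0/v).
\end{equation}
Thus $v\ls c_3v_0$.

Since $v\gr1$, the reverse inequality is clear when $r\gr1$. Let $r<1$, so that $r\ls2/v_0^2$. Take $A=c_1\Sigma(S)^{-1}/k$ in the definition of $I(S)$. By Theorem~\ref{th:known}(c) and (d) and the arithmetic-geometric means inequality,
$$I(S)+\log2\gr c_1(\det\Sigma(S))^{-1/k}=c_1L_S^{-2}|S|^{-2/k}\gr c_4k/v^2.$$
Together with \eqref{eq:size}, this shows that $z=v_0/v$ satisfies $c_4z^2\ls1+2\log(c_3z)$. Hence $z\lesssim1$.
\end{proof}

\section{The cross-polytope phase}

In this section we prove the existence of $s_k$. We first show that the maximizers converge to a cross-polytope.

\begin{lemma}\label{lem:infty}
Let $s\to\infty$ and $S\in\M_k(s)$. After suitable orthogonal maps, $S\to\sqrt k\,B_1^k$, and the extreme points of $S$ tend uniformly to the set of vertices of $\sqrt k\,B_1^k$.
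\end{lemma}

\begin{proof}
For every $a>\sqrt k$ we have $H(aB_1^k)>-\infty$, as one sees by mixing densities concentrated near the vertices and near the origin. By \eqref{eq:F}, $\limsup|S|\ls|\sqrt k\,B_1^k|$. Any limit point $S_\infty$ carries a probability measure with second moment matrix $\Id$. So its ellipsoid of minimal volume $\mathcal E=\{\langle Ax,x\rangle\ls1\}$ has $\tr A\ls1$. It follows that $|\mathcal E|\gr k^{k/2}\omega_k$, with equality only if $\mathcal E=\sqrt k\,B_2^k$. Theorem~\ref{th:known}(b) now shows that $S_\infty$ is an orthogonal image of $\sqrt k\,B_1^k$.

Fix $\delta>0$. The volume of $\{y\in S:|y|^2\gr k-\delta\}$ stays bounded below. Hence, for large $s$, the function $g$ of Lemma~\ref{lem:EL} is negative on $\{|x|^2\ls k-2\delta\}$, and this set contains no extreme point of $S$.
\end{proof}

The main step is a local comparison, valid uniformly as $s\to\infty$. The normalization in its proof is in the spirit of \cite{NPRZ}. For a parameter $b>0$ write $Y(Q)=\int_Qe^{b|x|^2/2}dx$.

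\begin{lemma}\label{lem:local}
Consider a sequence of triples $(Q,b,s)$ with $Q\in\K$, $Q\to B_1^k$, $b\to\infty$ and $0<s\ls Cb$. Assume that the extreme points of $Q$ tend uniformly to $\{\pm e_1,\ldots,\pm e_k\}$, and that no $Q$ is a linear image of $B_1^k$. Then, along a subsequence, there are $T\in GL_k$ such that
$$\frac{Y(TQ)}{|TQ|^s}<\frac{Y(B_1^k)}{|B_1^k|^s}.$$
\end{lemma}

\begin{proof}
\emph{Step 1: normalization.} For $\sigma\in\{-1,1\}^k$ let $\Delta_\sigma=\conv\{\sigma_ie_i:i\ls k\}$, and let $\E_\sigma$ denote the average over $\sigma$. Choose a supporting hyperplane $\{\langle u_\sigma,\cdot\rangle=1\}$ of $Q$ at $\sigma/\|\sigma\|_Q$, with $u_{-\sigma}=-u_\sigma$. Then $u_\sigma\to\sigma$.

The point $\sigma/\|\sigma\|_Q$ tends to the center of $\Delta_\sigma$, and it is a convex combination of extreme points lying in this hyperplane. By our assumption, these must include $k$ points that converge to the $k$ vertices of $\Delta_\sigma$. On the cone spanned by them, $\|x\|_Q=\langle u_\sigma,x\rangle$.

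Replace $Q$ by its image under the matrix $\E_\sigma\sigma u_\sigma^*$, which tends to $\Id$, and transform the $u_\sigma$ accordingly. The vectors $\xi_\sigma=u_\sigma-\sigma$ then satisfy
\begin{equation}\label{eq:orth}
\xi_{-\sigma}=-\xi_\sigma,\qquad\E_\sigma\,\xi_\sigma\sigma^*=0.
\end{equation}
Set $\zeta_i(\sigma)=\langle\xi_\sigma,\sigma_ie_i\rangle$, an even function of $\sigma$. By \eqref{eq:orth}, on the discrete cube $\{\sigma_i=1\}$ the function $\zeta_i$ is orthogonal to the constants and to all $\sigma_j$, $j\neq i$.

On $\partial B_1^k$ write
$$\|x\|_Q-1=\phi(x)=\ell(x)+\phi_0(x),\qquad\text{where }\ell(x)=\langle\xi_\sigma,x\rangle\text{ on }\Delta_\sigma.$$
On each facet $\phi_0$ is convex and non-negative. It vanishes where $\min_i|x_i|\gr\kappa$, for some $\kappa\to0$, and we may assume that $\kappa\gr1/b$. Let $D=\max|\phi|$. Then $0<D\to0$. Also $|\xi_\sigma|\ls CD$, since $\ell=\phi$ on the middle part of each facet.

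Let $\E_b$ denote expectation for the probability measure on $\partial B_1^k$ with density proportional to $e^{b|x|^2/2}$, and let $\E_0$ refer to the uniform one. By symmetry and \eqref{eq:orth}, $\E_b\ell=\E_0\ell=0$. Under $\E_b$, the facet $\Delta_\sigma$ containing $x$ and the index $i$ of the largest $|x_i|$ are uniformly distributed. Given these, put $y_j=b|x_j|$ for $j\neq i$. We have $|x|^2\ls1-\frac1b\sum y_j$ and $|x|^2=1-\frac2b\sum y_j+O(|y|^2/b^2)$. Therefore
\begin{equation}\label{eq:exp}
\text{the density of }(y_j)_{j\neq i}\text{ converges to }e^{-\sum y_j},\text{ locally uniformly on }[0,\infty)^{k-1}.
\end{equation}

\emph{Step 2: the volume.} We claim that
\begin{equation}\label{eq:vol}
s\log(|B_1^k|/|Q|)\ls C\kappa b\,\E_b\phi_0.
\end{equation}
Since $|Q|/|B_1^k|=\E_0(1+\phi)^{-k}\gr1-k\,\E_0\phi_0$, it suffices to show that $\E_0\phi_0\ls C\kappa\,\E_b\phi_0$.

Fix a facet $\Delta$, with vertices $v_i$ and barycentric coordinates $t_i$, and let $N(\theta)=\{\max_it_i\gr1-\theta\}$. If $t_j(x)\ls\kappa$, then $x$ is a convex combination of the points
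$$(1-\kappa)\big((1-t_j(x))v_i+t_j(x)v_j\big)+\kappa x,\qquad i\neq j.$$
Each of them lies in $N(2\kappa)$ and is an affine function of $x$ with Jacobian $\kappa^{k-2}$. By convexity,
$$\int_\Delta\phi_0\ls C\kappa^{2-k}\int_{N(2\kappa)}\phi_0.$$
Now let $V(\theta)=\sum_i\int_\Delta t_i(x)\,\phi_0(v_i+\theta(x-v_i))\,dx$. This function is convex on $[0,1]$, and $V(\theta)\gr V(1)$ by Jensen's inequality. So $V$ is non-increasing. For $\theta<1/2$ we have
$$\tfrac12\,\theta^{1-k}\int_{N(\theta/2)}\phi_0\ls V(\theta)\ls\theta^{1-k}\int_{N(\theta)}\phi_0.$$
Using \eqref{eq:exp} in the last step, we conclude that
$$\int_\Delta\phi_0\ls C\kappa V(4\kappa)\ls C\kappa V(1/b)\ls C\kappa\,b^{k-1}\int_{N(1/b)}\phi_0\ls C\kappa\,\E_b\phi_0.$$
This proves \eqref{eq:vol}. After passing to a subsequence, either $bD\to0$ or $bD$ is bounded away from $0$.

\emph{Step 3: the case $bD\to0$.} In polar coordinates $Y(Q)=k|B_1^k|\,\E_0G(x,\phi(x))$, where
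$$G(x,\phi)=\int_0^{1/(1+\phi)}t^{k-1}e^{bt^2|x|^2/2}dt.$$
We have $G(x,0)\ls Cb^{-1}e^{b|x|^2/2}$ and $\partial_\phi G(x,0)=-e^{b|x|^2/2}$. For $|\phi|\ls D$ we also have $\partial_\phi^2G\ls(1+o(1))\,b\,e^{b|x|^2/2}$. Since $\phi^2\ls\ell^2+CD\phi_0$ and $\E_b\ell=0$, Taylor's formula gives
\begin{equation}\label{eq:taylor}
Y(Q)-Y(B_1^k)\ls k|B_1^k|\,\big(\E_0e^{b|x|^2/2}\big)\Big(-(1-o(1))\,\E_b\phi_0+\big(\tfrac12+o(1)\big)\,b\,\E_b\ell^2\Big).
\end{equation}
Put $\eps^2=\frac1k\sum_i\E_\sigma\zeta_i^2=\frac1k\E_\sigma|\xi_\sigma|^2$. By \eqref{eq:exp}, $\E_b\ell^2=(1+o(1))\eps^2$.

To bound $\E_b\phi_0$ from below we use the neighboring facets. Let $\sigma^j$ be $\sigma$ with the $j$-th sign reversed. Since $\|x\|_Q\gr\langle u_{\sigma^j},x\rangle$,
$$\phi_0(x)\gr\big(\langle\xi_{\sigma^j}-\xi_\sigma,x\rangle-2|x_j|\big)_+\qquad(x\in\Delta_\sigma).$$
Near the vertex $\sigma_ie_i$, for $j\neq i$ and bounded $y$, the right-hand side equals
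$$\big(\zeta_i(\sigma^j)-\zeta_i(\sigma)+o(\eps)-2y_j/b\big)_+.$$
This vanishes unless $y_j\ls Cb\eps=o(1)$. For each $j\neq i$, integrate it over the region where $y_j<\delta$ and the other coordinates of $y$ lie in $[\delta,1/\delta]$. These regions are disjoint, and $\int_0^\infty(a-2y/b)_+dy=ba_+^2/4$. Using \eqref{eq:exp} and letting $\delta\to0$ slowly, we get
$$\E_b\phi_0\gr\frac b{4k}\sum_i\sum_{j\neq i}\E_\sigma\big(\zeta_i(\sigma^j)-\zeta_i(\sigma)\big)_+^2-o(b\eps^2).$$
In terms of the Walsh coefficients of $\zeta_i$ on $\{\sigma_i=1\}$, the inner sum equals $2\sum_J|J|\,\widehat{\zeta_i}(J)^2$. Only sets $J$ with $|J|\gr2$ occur, so it is at least $4\,\E_\sigma\zeta_i^2$. Hence
$$\E_b\phi_0\gr(1-o(1))\,b\eps^2.$$
In particular $\E_b\phi_0>0$, because $\phi$ is not identically zero. Now \eqref{eq:taylor} yields $Y(Q)/Y(B_1^k)\ls1-cb\,\E_b\phi_0$. Since $\kappa\to0$, comparison with \eqref{eq:vol} finishes this case.

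\emph{Step 4: the case $\inf bD>0$.} Here constants may also depend on $\inf bD$. By \eqref{eq:vol}, it is enough to find $T$ with $\det T=1$ and $Y(TQ)\ls e^{-cbD}Y(B_1^k)$.

Let $x=(1-t)e_i+z\in Q$, where $z\perp e_i$ and $t\ls1$. Then $\|z\|_1\ls t+2D$, and the inequality $\langle u_\sigma,x\rangle\ls1$ gives
\begin{equation}\label{eq:slice}
\langle z,\sigma\rangle+\zeta_i(\sigma)\ls t':=t+CD(|t|+D)\qquad\text{whenever }\sigma_i=1.
\end{equation}
We draw two conclusions. First, the support function of the slice of $Q$ at level $t$ has average at most $t'$ over the sign vectors of $\R^{k-1}$. By Minkowski's first inequality for mixed volumes, the slice has volume at most $|B_1^{k-1}|\,(t')^{k-1}$.

Second, apply \eqref{eq:slice} to a point with $t=d_i:=1-h_Q(e_i)=O(D)$. The left-hand side has mean zero. Hence $d_i\gr-CD^2$, and the left-hand side is $O(|d_i|+D^2)$ in absolute value. By orthogonality, so are $|z|$ and $\max|\zeta_i|$ separately. It follows that $\phi(e_i)\ls\|e_i-x\|_Q\ls C(|d_i|+D^2)$. Since $\ell\ls\phi\ls\max_i\phi(e_i)$, we obtain $D\ls C(\max_i|d_i|+D^2)$. Thus, after relabeling, $d_1\gr cD$.

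Let $T=\mathrm{diag}(e^{\tau_i})$, where $\tau_1=(k-1)\theta D$ and $\tau_i=-\theta D$ for $i>1$; the constant $\theta\in(0,1)$ is chosen below. Points of $Q$ with $\|x\|_\infty\ls1-\sqrt D$ satisfy $|Tx|^2\ls1-\sqrt D/2$. At any other point, up to sign, $x_i=1-t$ for some $i$ and $d_i\ls t\ls\sqrt D$. Put $u=t+C'D^2$, with $C'$ so large that $u\gr|t|$ and $t'\ls(1+o(1))u$. Then
$$\tfrac12|Tx|^2=\tfrac12+\tau_i-t+O(t^2+D^2)\ls\tfrac12+\tau_i-(1-o(1))u+o(D).$$
Laplace's method gives $Y(B_1^k)=(1+o(1))\,2\,k!\,|B_1^{k-1}|\,b^{-k}e^{b/2}$. Integrating over the slices, we arrive at
$$\frac{Y(TQ)}{Y(B_1^k)}\ls\frac{e^{o(bD)}}k\sum_{i=1}^ke^{b\tau_i}\int_{b(d_i)_+/2}^\infty\frac{y^{k-1}e^{-y}}{(k-1)!}\,dy+Cb^ke^{-b\sqrt D/4}.$$
All the integrals are at most $1$. Since $d_1\gr cD$ and $bD$ is bounded below, the first one is at most $e^{-k\theta bD}$ for a suitable constant $\theta$. With this choice the first term is at most $e^{-\theta bD+o(bD)}$. The second term is negligible in comparison, because both $bD$ and $\log b$ are $o(b\sqrt D)$.
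\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:phases}{\rm(c)}, except for the value $s_2=1$]
Let $s>1$. The matrix $M(f_{aB_1^k})$ is scalar. It is smaller than $\Id$ for $a=\sqrt k$, and larger than $\Id$ when $aB_1^k\in\K_0$. Choose $a$ in between with $M(f_{aB_1^k})=\Id$. By \eqref{eq:GPsi}, $\Psi(aB_1^k)\ls\psi(s)$.

Suppose that, for a sequence $s\to\infty$, some $S\in\M_k(s)$ is not a linear image of $B_1^k$. By Lemma~\ref{lem:infty} we may apply Lemma~\ref{lem:local} to $Q=S/\sqrt k$, with $b=ra^2$. Its conclusion says that $\Psi(aTQ)<\Psi(aB_1^k)\ls\psi(s)$. This contradicts \eqref{eq:anyT}.

Whenever a maximizer has the form $S=TB_1^k$, with $s>1$, the pull-back of $f_S$ maximizes $\mathcal G(B_1^k,\cdot)$. This functional is strictly concave. Its maximizer is therefore unique, and invariant under the symmetries of $B_1^k$. Its second moment matrix $(T^*T)^{-1}$ is thus a multiple of $\Id$, depending only on $k$ and $s$. So $S$ is an orthogonal image of a fixed multiple of $B_1^k$.

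Finally, $L_{B_1^k}^2=\frac{(k!)^{2/k}}{2(k+1)(k+2)}$. For $k\gr3$, the arithmetic-geometric means inequality for the numbers $j(k+1-j)$ gives $(k!)^{2/k}<(k+1)(k+2)/6$. Hence $L_{B_1^k}^2<\frac1{12}=L_{B_\infty^k}^2$. By Lemma~\ref{lem:near1}, one cannot take $s_k=1$.
\end{proof}

\section{The planar case}

We first complete the proof of Theorem~\ref{th:phases}. The deformation used below is a parallel chord movement, as in the work of Campi, Colesanti and Gronchi \cite{CCG}.

\begin{lemma}
If $s>1$, every $S\in\M_2(s)$ is a parallelogram.
\end{lemma}

\begin{proof}
Call a boundary point a corner if it has more than one supporting line. Suppose that $S$ has at least six corners. Then two of them span a chord that meets the interior of $S$ and misses the origin. Choose coordinates $(z,y)$ in which this chord lies on the line $z=z_0>0$, and let $v(z)=\mathrm{sign}(z)(|z|-z_0)_+$. For small $|t|$, the map $(z,y)\mapsto(z,y+tv(z))$ takes $S$ to a symmetric convex body. It preserves area and entropy. The determinant of the second moment matrix of the image of $f_S$ is a quadratic polynomial in $t$, with leading coefficient
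$$\int z^2f_S\int v^2f_S-\Big(\int zvf_S\Big)^2>0.$$
So $\mathcal G$ increases for one sign of $t$, which is impossible. Thus $S$ has at most four corners.

It remains to exclude an accumulation point $x_0$ of extreme points. Such a point is itself extreme, so $g(x_0)\gr0$. Take four extreme points close to $x_0$ and on the same side of it. Supporting lines at the outer two meet outside $S$, at a point close to $x_0$. Adding this point changes $S$ only near $x_0$, so $g(x_0)\ls0$ by \eqref{eq:EL}. Hence all non-isolated extreme points lie on the circle $\{g=0\}=\{|x|=\rho\}$. The isolated ones are corners, and there are at most four of those.

Consequently, if $x_0$ exists, there are arbitrarily short chords that cut off a cap $U$ of positive area with all its extreme points on this circle. If the chord has length $l$, then $|U|=O(l^3)$. The concave function $\rho^2-|x|^2$ is non-negative on $U$ and equals $l^2/4$ at the midpoint of the chord. So its mean over $U$ is at least $l^2/12$. Removing $U$ contradicts \eqref{eq:EL}.
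\end{proof}

We turn to the critical exponent, where the masses $J_m$ in \eqref{eq:model} can be computed. As in Valtr's solution of Sylvester's problem for the parallelogram \cite{Va}, we describe a polygon by its edge vectors.

\begin{lemma}\label{lem:Jm}
Let $k=2$ and $m\gr2$. Then $J_m=2^{m-4}\gamma_{m-2}$, and
$$\frac1{J_m}\int|P|\,|P^\circ|\,d\pi_m=4m(m-1)\frac{\gamma_{m-1}}{\gamma_{m-2}}\gr\pi^2\Big(1-\frac1{2m-1}\Big).$$
\end{lemma}

\begin{proof}
A symmetric $2m$-gon arises from $2^mm!$ tuples in $\mathcal C_m$. It also arises as $P_w=\sum_i[-w_i/2,w_i/2]$ from $2^mm!$ tuples $(w_1,\ldots,w_m)$. In each case, $2m$ of the tuples list consecutive vertices, respectively edges, counterclockwise. These correspond to each other under the linear map $w_i=x_{i+1}-x_i$, where $x_{m+1}=-x_1$, and this map has Jacobian $4$. Now factor out the linear map that sends $(e_2,e_1)$ to $(w_1,w_2)$ and use \eqref{eq:gauge}. For every linearly invariant function $\Theta\gr0$ we get
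\begin{equation}\label{eq:edges}
\int\Theta(P)\,d\pi_m=\frac14\int\Theta(P_w)\,|P_w|^{-m}\,dw_3\cdots dw_m,\qquad w_1=e_2,\quad w_2=e_1.
\end{equation}

Write $w_i=\pm y_i(1,a_i)$ with $y_i>0$, so that $dw_i=y_i\,dy_i\,da_i$ for $i\gr3$, while $y_2=1$ and $a_2=0$. With $\bar y=y_2+\cdots+y_m$,
$$|P_w|=\bar y+\sum_{2\ls i<j}y_iy_j|a_i-a_j|.$$
Fix one of the $(m-1)!$ orderings of the slopes $a_i$. Let $\delta_1,\ldots,\delta_{m-2}$ be the gaps between consecutive slopes, and let $t_1,\ldots,t_{m-2}$ be the partial sums of the $y_i$ in this order. Then $|P_w|=\bar y+\sum_l\delta_lt_l(\bar y-t_l)$, and
$$\int_{(0,\infty)^{m-2}}|P_w|^{-m}\,d\delta=\frac1{(m-1)!\;\bar y^2\prod_lt_l(\bar y-t_l)}.$$
After multiplication by $y_2\cdots y_m$, this is homogeneous of degree $-(m-1)$ in $(y_2,\ldots,y_m)$. So its integral over $\{y_2=1\}$ equals its integral over $\{\bar y=1\}$. Summing over signs and orderings, we find that $J_m=2^{m-4}A_{m-2}$, where
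$$A_j=\int_{0<t_1<\cdots<t_j<1}\frac{t_1(t_2-t_1)\cdots(t_j-t_{j-1})(1-t_j)}{\prod_lt_l(1-t_l)}\,dt,\qquad A_0=1.$$

We have $A_j=u_j(1)$, where $u_0(t)=t$ and $u_{j+1}(t)=\int_0^t\frac{(t-\tau)u_j(\tau)}{\tau(1-\tau)}\,d\tau$. For $z\gr0$, write $u=\sum_jz^ju_j=\sum_{i\gr1}q_it^i$. All the coefficients are non-negative, and $q_1=1$. The equation $u''=zu/(t(1-t))$ reads
$$N(N+1)\,q_{N+1}=z(q_1+\cdots+q_N).$$
Hence $q_1+\cdots+q_{N+1}=\prod_{i\ls N}\big(1+\frac z{i(i+1)}\big)$, and $A_j=\gamma_j$. (The second equality in \eqref{eq:gamma} is the product formula for the cosine.)

Adding a segment $[-w/2,w/2]$ to $P$ increases its area by $2h_P(w^\perp)$, where $w^\perp$ is $w$ rotated by a right angle. Moreover,
$$\int_{\R^2}\big(|P|+2h_P(w)\big)^{-m-1}dw=\frac{|P|\,|P^\circ|}{2m(m-1)}\,|P|^{-m}.$$
By \eqref{eq:edges}, $\int|P||P^\circ|\,d\pi_m=2m(m-1)J_{m+1}$, which is the asserted identity. Finally, the function $v(z)=\cos(\pi\sqrt{1/4-z})$ solves $(1-4z)v''-2v'+\pi^2v=0$. Comparing coefficients gives
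$$2m(2m-1)\gamma_{m-1}=\pi^2\gamma_{m-2}+m(m+1)\gamma_m\gr\pi^2\gamma_{m-2},$$
and the inequality follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:exact}]
By Lemma~\ref{lem:BP} and \eqref{eq:model}, the integral equals $b_{n,2}^{-1}\sum_m\binom nmJ_m$, where $b_{n,2}=(2\pi)^{n-2}/(n-2)!$. Lemma~\ref{lem:Jm} now gives the formula.

The number $\gamma_j$ is the $j$-th elementary symmetric function of the numbers $\frac1{i(i+1)}$, and that of the numbers $1/i^2$ is $\pi^{2j}/(2j+1)!$. A product of $j$ distinct factors $\frac i{i+1}$ lies between $\frac1{j+1}$ and $1$. Hence
$$\frac1{j+1}\ls\frac{(2j+1)!\,\gamma_j}{\pi^{2j}}\ls1.$$
So, up to factors $n^{O(1)}$, the $j$-th term of the sum is at most $(2\pi^2n)^j/(j!\,(2j)!)$, and it is of this size when $j\ls\sqrt n$. By Stirling's formula, the logarithm of the sum is $3(\pi^2n/2)^{1/3}+O(\log n)$. This gives the expansion of $\Phi_{[2]}(B_1^n)$.

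For $p=n$, the shadow is distributed as $S_X$ under the normalized measure $\mu_n$. The number $m$ of pairs of vertices has weights $\binom nmJ_m$, so it tends to infinity in probability. By Lemma~\ref{lem:Jm}, the expectation of $|P_X||P_X^\circ|$ is at least $\pi^2-o(1)$. The Blaschke--Santal\'o inequality says that this product is at most $\pi^2$, with equality only for ellipses. Since $\K_0$ is compact, $\widetilde{P_X}\to2B_2^2$ in probability. By Lemma~\ref{lem:mass}(b), the same is true of $S_X$.
\end{proof}

\footnotesize
\noindent{\bf Keywords:} affine quermassintegrals, cross-polytope, random projections, isotropic constant, limit shape.

\noindent{\bf 2020 MSC:} Primary 52A23; Secondary 52A22, 52A40, 60F10.

\end{document}
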